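\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{^\top}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fin}{\unskip\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Unavoidable Traps\\ in the Macroscopic Optimization of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

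\begin{abstract}
Distributed bilevel methods steer a swarm by fitting an exponential family to the agents' states and descending the divergence between the fit and a target. They are known to reach stationary points. We ask whether enough agents and well-chosen sufficient statistics make every local minimizer global.
On an interval, with polynomial statistics of any degree, the answer is yes below any prescribed cost, for every target and small regularization.
In dimension two or more, we prove that the answer is no for \emph{every} finite family of analytic statistics that reproduces Taylor expansions of order six at one point. For an open set of attainable targets, all large swarms have strict local minimizers of arbitrarily high cost. Spurious minimizers survive the addition of any analytic statistics and the choice of any other nondegenerate divergence.
For polynomial statistics we classify all dimensions and degrees in which a swarm can be trapped away from the boundary. In even degree, the exceptions are exactly Hilbert's cases for sums of squares.
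Finally, with Legendre statistics on a square, the swarm can be trapped near any shape while the target is near any other.
\end{abstract}

\section{INTRODUCTION}

A large swarm is conveniently commanded through a few aggregate quantities. The agents estimate them by consensus and move to bring them to a desired value, using messages whose size does not grow with the swarm.
This idea was developed for first and second moments in~\cite{belta,yang} and for moments of higher order in~\cite{liu,chen}.
Brumali, Carnevale, Mart\'inez, and Notarstefano~\cite{source} gave it a bilevel form. The lower level fits an exponential family to the agents by maximum likelihood, and the upper level optimizes the fitted density. Their algorithm, BILD-MACRO, converges to the set of stationary points, and the same guarantee is extended to other estimators in~\cite{journal}.

The user of such a scheme wants the swarm to reach the target, and there are reasons to hope that it does. The usual costs are convex in the moments, the agents far outnumber the moments, and the designer is free to add statistics.
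In this spirit, the authors of~\cite{liu} ask how to choose gains that make the undesired equilibria unstable.
For the related problem of minimizing a Gaussian kernel discrepancy on the line with adjustable weights, many particles do eliminate poor local minima~\cite{logarajah}. Convergence of kernel discrepancy flows in higher dimension is studied in~\cite{chizat,rosenzweig}. Those kernels encode infinitely many statistics, so these works leave open what a finite macroscopic state can achieve.

We answer this question with three results.
First, we prove an impossibility theorem. In dimension at least two, every finite analytic family of statistics that resolves order six at one point produces spurious local minimizers, for an open set of targets and all large swarms.
Second, we give a complete classification for polynomial statistics and swarms away from the boundary. On an interval, where boundary agents are also covered, it yields a global optimality guarantee in every degree.
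Third, we show that in the multi-robot scenario of~\cite{source} a locally optimal swarm need not resemble the target at all.

Functions with several local minima are easy to produce. The difficulty is that the lower level usually \emph{detects} that the swarm has collapsed onto these minima, and the cost then blows up. Each added statistic creates new minima, but also new means of detection.
We show that the minima always prevail, by degenerating an arbitrary family to a space of polynomials whose nonnegative elements are sums of squares.
The individual degenerations are classical, as in least interpolation~\cite{deboor} and generic initial ideals~\cite[Ch.~15]{eisenbud}.
The contrast between one and several dimensions recalls the Mairhuber--Curtis theorem on Chebyshev systems~\cite{mairhuber}. A related dimension bound is Kuiper's, for immersions whose height functions have only global minima~\cite{kuiper}. Neither result involves the detection mechanism. Spurious minima of a different problem, the low-rank factorization of sums of squares, are studied in~\cite{blekherman}.

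Section~\ref{sec:setup} sets up the problem and defines traps. Section~\ref{sec:results} states the two general theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:robots} treats the multi-robot scenario. The lemmas are proved in the Appendix.

\paragraph*{Notation}
We write $\Pi_\kappa$ for the real polynomials on $\R^d$ of total degree at most $\kappa$, and $\Pi_\Lambda$ for the span of a finite set $\Lambda$ of monomials.
For $\phi:\R^d\to\R^m$, the matrix $\nabla\phi\in\R^{d\times m}$ has the gradients of the components as columns.
The symbols $\inte E$ and $\operatorname{vol}E$ denote interior and volume, and $|S|$ denotes cardinality.
The empirical measure of $x=(x_1,\dots,x_N)$ is $\rho_x\coloneqq\frac1N\sum_i\delta_{x_i}$, and $W_1$ is the $1$-Wasserstein distance.

\section{Problem Setup and Moment Reformulation}\label{sec:setup}

Each of $N$ agents has a state $x_i\in\cC\subset\R^d$. The macroscopic description uses sufficient statistics $\phi=(\phi_1,\dots,\phi_m)$. The following assumption is in force throughout.

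\begin{assumption}\label{ass:basic}
The set $\cC$ is compact and convex with nonempty interior. The map $\phi$ is real analytic on an open convex neighborhood of $\cC$, and $1,\phi_1,\dots,\phi_m$ are linearly independent. \fin
\end{assumption}

Let $\Phi\coloneqq\operatorname{span}\{1,\phi_1,\dots,\phi_m\}$, and define
\[
p(c,y)\coloneqq \frac{e^{y\T\phi(c)}}{Z(y)},\qquad Z(y)\coloneqq\int_\cC e^{y\T\phi(c)}\de c .
\]
Given a target $p^\star\coloneqq p(\cdot,y^\star)$, let $f(y)\coloneqq\int_\cC p(c,y)\ln\big(p(c,y)/p^\star(c)\big)\de c$. The density matching problem of~\cite{source} is
\begin{subequations}\label{eq:bilevel}
\begin{align}
&\min_{x\in\cC^N}\ \ell(x)\coloneqq f(\theta(x))\\
&\ \text{s.t.}\quad\theta(x)=\operatorname*{argmin}_{y\in\R^m}\Big(-y\T\mu(x)+\ln Z(y)+\tfrac w2\norm y^2\Big),\qquad \mu(x)\coloneqq\frac1N\sum_{i=1}^N\phi(x_i),\label{eq:lower}
\end{align}
\end{subequations}
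with regularization $w>0$. We also allow $w=0$.

\subsection{Moment Reformulation}

Let $\cM$ be the convex hull of $\phi(\cC)$ and $\Sigma(y)\coloneqq\nabla^2\ln Z(y)\succ0$.
The map $y\mapsto\nabla\ln Z(y)+wy$ is a diffeomorphism from $\R^m$ onto $\R^m$ if $w>0$, and onto $\inte\cM$ if $w=0$~\cite[Sec.~3]{wainwright}. Call its inverse $\vartheta_w$. Then $\ell=F_w\circ\mu$, where $F_w\coloneqq f\circ\vartheta_w$. Since $\nabla f(y)=\Sigma(y)(y-y^\star)$,
\begin{equation}\label{eq:gradF}
\nabla F_w(\mu)=(\Sigma(y)+wI)^{-1}\Sigma(y)(y-y^\star),\qquad y=\vartheta_w(\mu).
\end{equation}
For $w=0$ we set $\ell(x)=+\infty$ when $\mu(x)\notin\inte\cM$.

The microscopic update of BILD-MACRO has the form
\begin{equation}\label{eq:algo}
x_i^{k+1}=(1-\delta)x_i^k+\delta\,\mathcal P_\cC\big[x_i^k-\gamma\nabla\phi(x_i^k)\lambda_i^k\big],
\end{equation}
where $\mathcal P_\cC$ is the projection onto $\cC$, $\gamma>0$, $\delta\in(0,1]$, and $\lambda_i^k$ is the estimate of $\nabla F_w(\mu(x^k))$ held by agent $i$.

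We use the following theorem of Seymour and Zaslavsky~\cite{seymour}. On a path-connected space with a probability measure of full support, the mean of a continuous integrable map into $\R^m$ equals its average over some $N$ points, for every sufficiently large $N$. Applying this to the density $p(\cdot,\vartheta_0(\nu))$ gives
\begin{equation}\label{eq:attain}
\nu\in\inte\cM\quad\Longrightarrow\quad \nu\in\mu(\cC^N)\ \text{ for all large }N.
\end{equation}
In particular, for every target and all small $w$, we have $\min\ell=0$ once $N$ is large.

\subsection{Traps}

A \emph{well} of a function $V$ is a point $s$ with $\nabla V(s)=0$ and $\nabla^2V(s)\succ0$.

\begin{definition}
Let $\Psi$ be a finite-dimensional space of smooth functions on $\cD\subset\R^d$ that contains the constants. A finite set $S\subset\cD$ is \emph{deceptive} if no nonzero $q\in\Psi$ is nonnegative on $\cD$ and vanishes on $S$. The space $\Psi$ has a \emph{trap} on $\cD$ if some $V\in\Psi$ has a deceptive set of wells in $\inte\cD$. \fin
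\end{definition}

If $S$ is deceptive for $\Phi$ on $\cC$ and the weights $\omega_s>0$ sum to one, then
\begin{equation}\label{eq:interior}
\bar\mu\coloneqq\sum_{s\in S}\omega_s\phi(s)\in\inte\cM ,
\end{equation}
because a supporting hyperplane at $\bar\mu$ would supply a forbidden $q$. The lower level therefore cannot distinguish a swarm collapsed onto $S$ from a smooth positive density.

\begin{example}
Let $d=1$ and $\Phi=\Pi_4$. A natural attempt at a spurious minimizer is to split the agents between the two modes $s_1,s_2$ of a target in the wrong proportion. However, $q(c)=(c-s_1)^2(c-s_2)^2$ belongs to $\Phi$ and vanishes on this swarm. As $w\to0$, the fitted density concentrates on $\{s_1,s_2\}$ and the cost diverges. \fin
\end{example}

\section{Landscape Properties}\label{sec:results}

Our main result requires only the following richness of the statistics.

\begin{assumption}\label{ass:six}
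There is $c^0\in\inte\cC$ such that every element of $\Pi_6$ is the Taylor polynomial of order six at $c^0$ of some element of $\Phi$. \fin
\end{assumption}

This holds if $\Phi\supset\Pi_6$, as for the Legendre statistics used in~\cite{source}. It also holds if $\Phi$ contains the Fourier modes with frequencies in $\{-3,\dots,3\}^d$. It is preserved when statistics are added.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let Assumptions~\ref{ass:basic} and~\ref{ass:six} hold. Then $\Phi$ has a trap on $\cC$. For every $R>0$ there are a nonempty open set $\mathcal Y\subset\R^m$ and $\bar w>0$ such that, for all $y^\star\in\mathcal Y$ and $w\in[0,\bar w]$:
\begin{enumerate}
\item[(a)] For all large $N$, we have $\min\ell=0$, and $\ell$ has a strict local minimizer $x\in(\inte\cC)^N$ with $\ell(x)>R$.
\item[(b)] There are a finite set $S\subset\inte\cC$ and $r,\varepsilon,\bar\gamma>0$, independent of $N$, with the following property. Suppose that at least $(1-\varepsilon)N/|S|$ agents start within distance $r$ of each point of $S$, that $\gamma\le\bar\gamma$, and that
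\[
\norm{\lambda_i^k-\nabla F_w(\mu(x^k))}\le\varepsilon\norm{\nabla F_w(\mu(x^k))}\quad\text{for all }i,k .
\]
Then the trajectory of~\eqref{eq:algo} satisfies $\ell(x^k)>R$ for all $k$.
\end{enumerate}
Moreover, spurious minimizers persist for other costs:
\begin{enumerate}
\item[(c)] Let $D:(\inte\cM)^2\to[0,\infty)$ be of class $C^2$, vanish exactly on the diagonal, and have a positive definite Hessian in its first argument there. For a nonempty open set of $\nu\in\inte\cM$ and all large $N$, the function $D(\mu(\cdot),\nu)$ has minimum zero and has a strict local minimizer whose value is bounded away from zero uniformly in $N$. \fin
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proofmain}.
Part (c) covers problem~\eqref{eq:bilevel} for each fixed $w\ge0$, however large. It also covers the costs $\frac12(\mu-\nu)\T\Gamma(\mu-\nu)$ of~\cite{liu}. For these statistics, no gain $\Gamma\succ0$ chosen independently of the target and the swarm size removes all spurious minimizers.

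For polynomial statistics we can say exactly when the phenomenon occurs.

\begin{theorem}\label{thm:class}
Let $\Phi=\Pi_\kappa$ with $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $d=1$, or $\kappa\le3$, or $(d,\kappa)=(2,4)$. There is $K$, depending only on $\cC$ and $\phi$, such that for every target, every $N$, and every $w\in[0,1]$, each local minimizer $x\in(\inte\cC)^N$ of $\ell$ satisfies
\begin{equation}\label{eq:gap}
\ell(x)=0\qquad\text{or}\qquad \ell(x)\ge\frac1{2\kappa}\ln\frac1{N^{-1}+w^{1/3}}-\frac12\ln\max_\cC p^\star-K .
\end{equation}
If $d=1$, this holds for all local minimizers in $\cC^N$.
\item[(ii)] For every other pair $(d,\kappa)$, all conclusions of Theorem~\ref{thm:main} hold. \fin
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofclass}.
In case (i), fix a target and a level $R$. Once $N$ is large and $w$ is small, every local minimizer of the stated kind with cost at most $R$ is global. The two alternatives are therefore exclusive.
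For even $\kappa$, case (i) reads $d=1$, $\kappa=2$, or $(d,\kappa)=(2,4)$. These are exactly the cases in which every nonnegative polynomial is a sum of squares~\cite{hilbert}.

\begin{remark}
The negative results exclude guarantees that hold for all targets and initial states. The targets constructed for (a) and (b) are strongly concentrated, and we do not claim that typical runs fail. By Theorem~\ref{thm:class}, order six in Theorem~\ref{thm:main} cannot be replaced by order four. We do not know whether order five suffices. \fin
\end{remark}

\section{Landscape Analysis}\label{sec:analysis}

\subsection{Preparatory Results}

Let $G$ be of class $C^2$ near $\mu(x)$ and put $V_x\coloneqq\nabla G(\mu(x))\T\phi\in\Phi$. For $\xi=(\xi_1,\dots,\xi_N)$, let $J\xi\coloneqq\frac1N\sum_i\nabla\phi(x_i)\T\xi_i$. The chain rule gives
\begin{subequations}
\begin{align}
\nabla_{x_i}(G\circ\mu)(x)&=\tfrac1N\nabla V_x(x_i),\label{eq:first}\\
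\xi\T\nabla^2(G\circ\mu)(x)\,\xi&=\frac1N\sum_{i=1}^N\xi_i\T\nabla^2V_x(x_i)\xi_i+(J\xi)\T\nabla^2G(\mu(x))J\xi .\label{eq:second}
\end{align}
\end{subequations}
The first two lemmas turn wells into local minimizers of the swarm problem.

\begin{lemma}\label{lem:persist}
Let $S\subset\inte\cC$ be a finite set of wells of $\lambda\T\phi$, let $\omega_s>0$ sum to one, and let $B$ be a closed ball centered at $\bar\mu=\sum_s\omega_s\phi(s)$. Let $G_0\in C^2(B)$ satisfy $\nabla G_0(\bar\mu)=\lambda$ and $\nabla^2G_0(\bar\mu)\succeq0$, and let $\eta>0$.
If $G$ is close enough to $G_0$ in $C^2(B)$ and $N$ is large enough, then $G\circ\mu$ has a strict local minimizer $x\in(\inte\cC)^N$ with $\mu(x)\in\inte B$ and $W_1(\rho_x,\sum_s\omega_s\delta_s)<\eta$. \fin
\end{lemma}

\begin{lemma}\label{lem:conseq}
If $\Phi$ has a trap on $\cC$, then all conclusions of Theorem~\ref{thm:main} hold. \fin
\end{lemma}

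Both are proved in Appendix~\ref{app:persist}.

Next, we transfer traps between spaces. Let $\Psi$ be a space of functions on $\cD$ and $\Psi_0$ a space of polynomials of the same finite dimension. We say that $\Psi$ \emph{degenerates} to $\Psi_0$ if there are diffeomorphisms $\chi_\eps$ of $\R^d$ such that, as $\eps\downarrow0$,
\begin{itemize}
\item each compact set is eventually mapped by $\chi_\eps$ into $\inte\cD$, and
\item suitable bases of $\{\psi\circ\chi_\eps\mid\psi\in\Psi\}$ converge to a basis of $\Psi_0$, in $C^2$ on compact sets.
\end{itemize}

\begin{lemma}\label{lem:degen}
If $\Psi$ degenerates to $\Psi_0$ and $\Psi_0$ has a trap on $\R^d$, then $\Psi$ has a trap on $\cD$. \fin
\end{lemma}

See Appendix~\ref{app:degen}. The next lemma, proved in Appendix~\ref{app:model}, describes the spaces to which we will degenerate. We write the coordinates of $\R^d$ as $(u,v_1,\dots,v_{d-1})$.

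\begin{lemma}\label{lem:model}
Let $d\ge2$ and let $\Lambda$ be a finite set of monomials that contains all divisors of its elements. Suppose that $u^4v_j^2\in\Lambda$ for all $j$, and that $v_i^2v_j^2\notin\Lambda$ for all $i,j$, including $i=j$. Then $\Pi_\Lambda$ has a trap on $\R^d$. \fin
\end{lemma}

Two more lemmas handle low degrees. They are proved in Appendices~\ref{app:cert} and~\ref{app:small}. Define
\[
\cT(V)\coloneqq\{c\in\inte\cC\mid\nabla V(c)=0,\ \nabla^2V(c)\succeq0\}.
\]
If $d=1$, we also include in $\cT(V)$ the left endpoint of $\cC$ when $V'\ge0$ there, and the right endpoint when $V'\le0$ there.

\begin{lemma}\label{lem:cert}
In the cases of Theorem~\ref{thm:class}(i), for every nonconstant $V\in\Pi_\kappa$ there is a nonzero $q\in\Pi_\kappa$ that is nonnegative on $\cC$ and vanishes on $\cT(V)$. \fin
\end{lemma}

\begin{lemma}\label{lem:small}
The space $\Pi_\kappa$ has a trap on $\R^d$ if $(d,\kappa)=(2,5)$, or if $d\ge3$ and $\kappa\in\{4,5\}$. \fin
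\end{lemma}

Finally, we record an expansion that is used twice. In a finite-dimensional space of smooth functions, let $V_\eps=V_0+\eps Q+O(\eps^2)$. A well $s$ of $V_0$ continues to a well $s_\eps=s-\eps\nabla^2V_0(s)^{-1}\nabla Q(s)+O(\eps^2)$ of $V_\eps$. If $q_\eps\to q_0$ in that space and $q_\eps$ vanishes with its gradient at $s_\eps$, then Taylor's formula gives
\begin{equation}\label{eq:expand}
q_\eps(s)=O(\eps^2),\qquad \nabla q_\eps(s)=\eps\nabla^2q_0(s)\nabla^2V_0(s)^{-1}\nabla Q(s)+o(\eps).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

By Lemmas~\ref{lem:conseq} and~\ref{lem:degen}, it suffices to find a finite sequence of degenerations leading from $\Phi$ to a space $\Pi_\Lambda$ as in Lemma~\ref{lem:model}.

\emph{Step 1: passage to monomials.}
Take $c^0=0$. Give the coordinates rationally independent weights $\varrho_1,\dots,\varrho_d\in(1,7/6)$. Distinct monomials then have distinct weights, and every monomial of degree at most six is lighter than every monomial of higher degree.
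By analyticity, each nonzero element of $\Phi$ has a lightest monomial in its Taylor series. Gaussian elimination gives a basis of $\Phi$ with distinct lightest monomials. Their set $\Lambda_0$ contains the lightest monomial of every nonzero element of $\Phi$. By Assumption~\ref{ass:six}, it contains all monomials of degree at most six.

Compose each basis element with $\chi_\eps(c)=(\eps^{\varrho_1}c_1,\dots,\eps^{\varrho_d}c_d)$ and divide by the resulting coefficient of its lightest monomial. Letting $\eps\downarrow0$ shows that $\Phi$ degenerates to $\Pi_{\Lambda_0}$.

\emph{Step 2: compressions.}
Let $z$ be one of the variables and $\sigma$ a monomial not involving $z$, possibly $\sigma=1$. The monomials are partitioned into chains
\[
\tau,\quad \tau\,(z/\sigma),\quad \tau\,(z/\sigma)^2,\quad\dots
\]
where $\tau$ does not involve $z$, and a chain continues as long as its terms are monomials. The \emph{$(z,\sigma)$-compression} of a finite set $\Lambda$ acts on each chain separately. If $\Lambda$ has $n$ elements in the chain, they are replaced by the first $n$ elements of the chain.

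We claim that $\Pi_\Lambda$ degenerates to the span of the compressed set. The substitution $z\mapsto\sigma+\eps z$ is a diffeomorphism of $\R^d$, and it sends
\[
\tau(z/\sigma)^e\ \longmapsto\ \sum_{j=0}^e\binom ej\eps^j\,\tau(z/\sigma)^j .
\]
For $n$ distinct values of $e$, the matrix with entries $\binom ej$, $0\le j<n$, is invertible, since $\binom ej$ is a polynomial of degree $j$ in $e$. The span of the $n$ images therefore has a basis $\eps^j\tau(z/\sigma)^j+O(\eps^n)$, $0\le j<n$. Dividing by $\eps^j$ proves the claim.

\emph{Step 3: a pattern that survives compression.}
In the coordinates $(u,v_1,\dots,v_{d-1})$, let
\[
A_j(n)\coloneqq\{u^av_j^b\mid 0\le b\le2,\ \ 0\le a\le(2-b)n+4\}.
\]
This set is a union of initial segments of chains for each of the compressions
\[
(u,1),\qquad (v_j,u^e)\ \text{ with }0\le e\le n,\qquad (v_i,u^e)\ \text{ with }i\ne j,\ e\ge0 .
\]
Hence these compressions preserve the inclusion $A_j(n)\subset\Lambda$.

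Apply to $\Lambda_0$ the compressions $(v_j,u^2)$ for $j=1,\dots,d-1$ in turn. A monomial in $u$ and $v_j$ alone is never removed by the steps with index $i\ne j$.
Consider the $(v_j,u^2)$-chain starting at $u^a$. All its elements have degree at most six if $a\le6$. Three of them do if $a\in\{7,8\}$, and two do if $a\in\{9,10\}$.
After step $j$, the set therefore contains $u^a$ for $a\le10$, $u^av_j$ for $a\le8$, and $u^av_j^2$ for $a\le4$. The final set thus contains $A_j(3)$ for every $j$.

\emph{Step 4: an extremal choice.}
Consider all sets $\Lambda$ obtained from $\Lambda_0$ by finitely many compressions, together with integers $n_j\ge3$ such that $A_j(n_j)\subset\Lambda$ for all $j$. Such choices exist by Step~3. The $n_j$ are bounded because $|\Lambda|=m+1$. Fix a choice that maximizes $\sum_jn_j$.

Apply the compressions $(u,1)$ and $(v_j,u^e)$, $0\le e\le n_j$, for as long as one of them changes the set. This process terminates. Indeed, a change of the second kind lowers the sum of the degrees in $v$, while a change of the first kind preserves that sum and lowers the sum of the degrees in $u$.
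The resulting set, again called $\Lambda$, contains every $A_j(n_j)$. It is closed under taking divisors and under replacing a factor $v_j$ by $u^{n_j}$.

Suppose that $v_i^2v_j^2\in\Lambda$, possibly with $i=j$. Then $\Lambda$ contains $u^{(2-b)n_i+2n_j}v_i^b$ for $b=0,1,2$. Since $n_j\ge3$,
\[
(2-b)(n_i+1)+4\le(2-b)n_i+2n_j .
\]
Thus $A_i(n_i+1)\subset\Lambda$, contrary to maximality. So $\Lambda$ contains no $v_i^2v_j^2$. It does contain $u^4v_j^2\in A_j(n_j)$ for every $j$, and Lemma~\ref{lem:model} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:class}}\label{sec:proofclass}

Dilations about an interior point degenerate $\Pi_\kappa$ on $\cC$ to $\Pi_\kappa$ on $\R^d$. Part (ii) therefore follows from Lemmas~\ref{lem:conseq},~\ref{lem:degen}, and~\ref{lem:small} if $\kappa\le5$, and from Theorem~\ref{thm:main} if $\kappa\ge6$.

For part (i), let $x$ be a local minimizer as in the statement, with $0<\ell(x)<\infty$, and put $\theta=\theta(x)$. Then $\theta\neq y^\star$, so $V\coloneqq\nabla F_w(\mu(x))\T\phi$ is nonconstant by~\eqref{eq:gradF}.
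By~\eqref{eq:first}, interior agents are at critical points of $V$. For $d=1$, agents at an endpoint lie in $\cT(V)$.

At most $m$ interior agents have a direction of negative curvature for $V$. Otherwise, some nontrivial combination $\xi$ of $m+1$ such single-agent directions would satisfy $J\xi=0$, and~\eqref{eq:second} would be negative. Hence all but at most $m$ agents lie in $\cT(V)$.
Take $q$ from Lemma~\ref{lem:cert} with $\max_\cC q=1$, and write $q=\beta_0+\beta\T\phi$. The optimality condition of~\eqref{eq:lower} gives
\begin{equation}\label{eq:meanq}
\int_\cC q(c)\,p(c,\theta)\de c=\frac1N\sum_iq(x_i)-w\beta\T\theta\le\frac mN+K_1w\norm\theta .
\end{equation}
Here and below, the constants $K_j$ depend only on $\cC$ and $\phi$.

To bound $w\norm\theta$ for $w>0$, shrink $\cC$ by the factor $1/(1+\norm\theta)$ about a maximizer of $\theta\T\phi$. Integrating over this smaller set gives
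\[
\ln Z(\theta)\ge\theta\T\mu(x)-K_2-d\ln(1+\norm\theta).
\]
Comparing with $y=0$ in~\eqref{eq:lower}, we get $w\norm\theta^2\le K_3(1+\norm\theta^{1/2})$, and so $w\norm\theta\le K_4w^{1/3}$. The right-hand side of~\eqref{eq:meanq} is therefore at most $\zeta\coloneqq K_5(N^{-1}+w^{1/3})$.

By Markov's inequality, $E\coloneqq\{c\in\cC\mid q(c)\le2\zeta\}$ has probability at least $1/2$ under $p(\cdot,\theta)$. The Remez inequality for convex bodies~\cite{brudnyi} states that
\[
\max_\cC|q|\le\Big(\frac{4d\operatorname{vol}\cC}{\operatorname{vol}E}\Big)^{\kappa}\sup_E|q|\qquad\text{for }q\in\Pi_\kappa .
\]
Hence $\operatorname{vol}E\le K_6\zeta^{1/\kappa}$. The data-processing inequality for the partition $\{E,\cC\setminus E\}$ now yields
\[
\ell(x)\ge-\tfrac12\ln\int_Ep^\star\de c-\ln2\ge-\tfrac12\ln\big(K_6\zeta^{1/\kappa}\max_\cC p^\star\big)-\ln2,
\]
which is~\eqref{eq:gap}. \hfill$\blacksquare$

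\section{The Multi-Robot Scenario}\label{sec:robots}

The traps built for Theorem~\ref{thm:main} occupy a small region. For the statistics simulated in~\cite{source}, they can also extend over the whole workspace.
Let $\cC=[-1,1]^2$ and let $\phi$ consist of the nonconstant products of Legendre polynomials of degree at most $\kappa$ in each coordinate. Omitting the constant product does not change $\ell$.

\begin{theorem}\label{thm:shapes}
Let $\kappa\ge3$, let $R>0$, and let $\rho_0,\rho_1$ be any two probability measures on $\cC$. There is a target with $W_1(p^\star,\rho_1)<8/\kappa$ such that, for all small $w\ge0$ and all large $N$, we have $\min\ell=0$ and $\ell$ has a strict local minimizer $x\in\cC^N$ with $\ell(x)>R$ and $W_1(\rho_x,\rho_0)<8/\kappa$. \fin
\end{theorem}

\begin{proof}
Put $c=(\cos a_1,\cos a_2)$, with $a$ on the torus. Then $\Phi$ is spanned by $\cos k_1a_1\cos k_2a_2$, $0\le k_1,k_2\le\kappa$. Let $C_j\coloneqq\cos\kappa a_j$. The zeros of $V_0\coloneqq1-C_1C_2$ are wells, and they form the subgroup
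\[
S\coloneqq\{\tfrac\pi\kappa(i,j)\mid i+j\text{ even}\}.
\]

\emph{Perturbing the wells.}
For $s\in S\cap[0,\pi]^2$, let $L_s\in\Phi$ be the corresponding Lagrange polynomial of the grid $\{\cos(i\pi/\kappa)\mid0\le i\le\kappa\}^2$. For small $b$, the function $V_0+\sum_sb_sL_s$ has one well near each $s$, with value $b_s+O(\norm b^2)$.
The inverse function theorem gives $V_\eps=V_0+\eps L_0+O(\eps^2)$ of this form, with value $\eps$ at the well at the origin and value zero at the other continued wells.
By uniqueness, $V_\eps$ is symmetric in $a_1,a_2$. For small $\eps>0$ it is nonnegative and has no other zeros. By evenness, the wells that project to the boundary of $\cC$ still do so after the perturbation.

\emph{The perturbed wells are deceptive for small $\eps>0$.}
Otherwise, along a sequence $\eps\downarrow0$, there are nonnegative $q_\eps\in\Phi$ of unit norm vanishing at them. We may take $q_\eps$ symmetric in $a_1,a_2$ and convergent to some $q_0\ne0$.

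On the line $a_2=j\pi/\kappa$, the trigonometric polynomial $q_0$ has $\kappa$ double zeros, so it is a multiple of $1-(-1)^jC_1$. For $0<k_1<\kappa$, the coefficient of $\cos k_1a_1$ in $q_0$ is a polynomial of degree at most $\kappa$ in $\cos a_2$. It has $\kappa+1$ roots and so vanishes.
By symmetry, $q_0$ is a combination of $1$, $C_1+C_2$, and $C_1C_2$. Since it vanishes on $S$, we have $q_0=\alpha V_0$ with $\alpha>0$.

Every trigonometric polynomial $q$ with frequencies in $[-\kappa,\kappa]^2$ satisfies
\begin{equation}\label{eq:alias}
\sum_{s\in S}e^{-\mathrm i(2s_1+s_2)}\big(\partial_1q-\partial_2q-\mathrm iq\big)(s)=0 .
\end{equation}
Indeed, since $\kappa\ge3$, summation over $S$ annihilates all frequencies in this box except $(2,1)$ and $(2-\kappa,1-\kappa)$. The operator in parentheses annihilates these two.
Apply~\eqref{eq:alias} to $q_\eps-\alpha\eps L_0$. By~\eqref{eq:expand}, its gradients on $S$ are $o(\eps)$ and its values are $-\alpha\eps L_0(s)+O(\eps^2)$. On $S$, the function $L_0$ is the indicator of the origin. We obtain $\alpha\eps=o(\eps)$, a contradiction.

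\emph{Choosing the shapes.}
Every point of $[0,\pi]^2$ is within $(1+\sqrt2)\pi/\kappa<8/\kappa$ of $S\cap(0,\pi)^2$, and the cosine is $1$-Lipschitz. Fix a small $\eps>0$ and write $V_\eps=\lambda\T\phi+\text{const}$.
There are positive weights $\omega_s$ on all the perturbed wells whose measure, projected to $\cC$, is at distance less than $8/\kappa$ from $\rho_0$. Likewise, there are positive weights $\omega_s'$ on those in $\inte\cC$ whose measure is at distance less than $8/\kappa$ from $\rho_1$.

Interpolation at the wells in $\inte\cC$ remains possible for small $\eps$. So we can choose $y^0$ with $e^{\phi(s)\T y^0}$ proportional to $\omega'_s\sqrt{\det\nabla^2V_\eps(s)}$ at these wells, where the Hessian is taken in the variable $c$.
By Laplace's method, $p(\cdot,y^0-t\lambda)$ converges weakly to $\sum_s\omega_s'\delta_s$ as $t\to\infty$. Interior zeros of $V_\eps$ contribute unnormalized mass of order $t^{-1}$. Boundary zeros contribute only $O(t^{-3/2})$, because the Jacobian $|\sin a_1\sin a_2|$ vanishes there.

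Take $y^\star=y^0-t\lambda$ with $t$ large. The proof of part (a) in Appendix~\ref{app:persist} allows any $y^0$ and any positive weights. Lemma~\ref{lem:persist} uses only the smoothness of $\phi$ near the wells, so it applies in the variable $a$.
This gives a strict local minimizer on the torus with the required properties. The map $a\mapsto c$ is open onto $\cC$, so its image is a strict local minimizer in $\cC^N$.
\end{proof}

\section{Conclusions}

Whether macroscopic descent can be trapped depends on a competition between the wells of functions in $\Phi$ and the zeros of nonnegative functions in $\Phi$.
For polynomials on an interval the zeros always prevail, and local optimality at bounded cost implies global optimality for large swarms with small regularization.
In higher dimension the wells prevail for every finite analytic family that resolves order six.
For such families, a guarantee covering all targets and initial states needs more than descent of a fixed nondegenerate divergence. Candidates include randomization, nonlocal moves, and designs adapted to the target.

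\appendix

\subsection{Proofs of Lemmas~\ref{lem:persist} and~\ref{lem:conseq}}\label{app:persist}

\emph{Lemma~\ref{lem:persist}.}
The function $(c_s)_{s\in S}\mapsto G_0(\sum_s\omega_s\phi(c_s))$ has zero gradient and positive definite Hessian at $c_s=s$. Choose integers $N_s$ with sum $N$ and $|N_s/N-\omega_s|\le1/N$.
For $G$ near $G_0$ and $N$ large, the function $G(\sum_s\frac{N_s}N\phi(c_s))$ has a critical point with each $c_s$ as close to $s$ as we wish. Let $x$ place $N_s$ agents at $c_s$. Then $\nabla V_x(c_s)=0$, so $x$ is stationary by~\eqref{eq:first}.

Moreover, $\nabla^2V_x(c_s)\succeq aI$ for a fixed $a>0$, while $\nabla^2G(\mu(x))\succeq-a'I$ with $a'>0$ as small as we wish. Since $\norm{J\xi}^2\le\max_\cC\norm{\nabla\phi}^2\cdot\frac1N\sum_i\norm{\xi_i}^2$, the form~\eqref{eq:second} is positive definite. The assertions on $\mu(x)$ and $\rho_x$ follow from $c_s\to s$ and $N_s/N\to\omega_s$.

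\emph{Lemma~\ref{lem:conseq}, part (a).}
Let $S\subset\inte\cC$ be a deceptive set of wells of $V=\lambda\T\phi$, and take positive weights $\omega_s$ with sum one. By~\eqref{eq:interior}, there is a closed ball $B\subset\inte\cM$ centered at $\bar\mu$.
Let $y^\star=y^0-t\lambda$, with $y^0$ in a fixed nonempty bounded open set. With $y=\vartheta_0(\mu)$,
\[
F_0(\mu)=y\T\mu-\ln Z(y)-\mu\T y^\star+\ln Z(y^\star).
\]
As $t\to\infty$, we have $t^{-1}\ln Z(y^\star)\to-\min_\cC V$. Hence, uniformly in $y^0$,
\[
t^{-1}F_0\ \longrightarrow\ G_0\quad\text{in }C^2(B),\qquad G_0(\mu)\coloneqq\lambda\T\mu-\min_\cC V .
\]
The affine function $G_0$ is nonconstant and nonnegative on $\cM$, so it is positive on $B$. For fixed $t$, the implicit function theorem gives $F_w\to F_0$ in $C^2(B)$ as $w\to0$, uniformly in $y^0$.

Choose $t$ large, let $\mathcal Y$ be the resulting set of targets, and then choose $\bar w$ small. We can ensure that $F_w>R$ on $B$, that Lemma~\ref{lem:persist} applies to $G=F_w/t$, and that $\nabla\ln Z(y^\star)+wy^\star\in\inte\cM$. Together with~\eqref{eq:attain}, this proves (a).

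\emph{Part (b).}
Use the weights $\omega_s=1/|S|$ above. Choose $r$ and $\varepsilon$ small enough that:
\begin{itemize}
\item the closed balls of radius $r$ about the points of $S$ are disjoint and lie in $\cC$, and $aI\preceq\nabla^2V\preceq bI$ on them for some $a,b>0$;
\item $\mu(x)\in B$ whenever each ball contains at least $(1-\varepsilon)N/|S|$ agents;
\item $\varepsilon(1+\norm\lambda+\varepsilon)\max_\cC\norm{\nabla\phi}\le ar$.
\end{itemize}
These choices do not involve $t$ or $w$. When choosing $t$ and $\bar w$, we may therefore also require $\norm{\nabla F_w/t-\lambda}\le\varepsilon$ on $B$. Set $\bar\gamma\coloneqq1/(bt)$.

Suppose that $\mu(x^k)\in B$ and $\norm{x_i^k-s}\le r$. Then $\nabla\phi(x_i^k)\lambda_i^k=t(\nabla V(x_i^k)+e)$ with $\norm e\le ar$, and so
\[
\norm{x_i^k-\gamma\nabla\phi(x_i^k)\lambda_i^k-s}\le(1-\gamma ta)r+\gamma tar=r .
\]
Thus $x_i^{k+1}$ lies in the same ball. By induction, $\mu(x^k)\in B$ and $\ell(x^k)>R$ for all $k$.

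\emph{Part (c).}
Differentiating the identity $\nabla_1D(\mu,\mu)=0$ shows that $\nu\mapsto\nabla_1D(\bar\mu,\nu)$ has the invertible derivative $-\nabla_1^2D(\bar\mu,\bar\mu)$ at $\bar\mu$. For small $t>0$, there is therefore $\nu\ne\bar\mu$ with $\nabla_1D(\bar\mu,\nu)=t\lambda$ and $\nabla_1^2D(\bar\mu,\nu)\succ0$.
Shrink $B$ so that $\nu\notin B$. Apply Lemma~\ref{lem:persist} with $G_0=D(\cdot,\nu)/t$ and $G=D(\cdot,\nu')/t$, for $\nu'$ near $\nu$. These functions are bounded away from zero on $B$, while the global minimum is zero by~\eqref{eq:attain}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:degen}}\label{app:degen}

Let $S$ be a deceptive set of wells of $V\in\Psi_0$. Let $V_\eps\in\Psi\circ\chi_\eps$ have the same coordinates as $V$ in the converging bases. For small $\eps$, it has a set of wells $S_\eps\to S$. Then $\chi_\eps(S_\eps)\subset\inte\cD$ consists of wells of $V_\eps\circ\chi_\eps^{-1}\in\Psi$.

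Suppose that these sets fail to be deceptive along a sequence $\eps\downarrow0$. Then there are $q_\eps\in\Psi\circ\chi_\eps$ with unit coordinate vectors that are nonnegative on $\chi_\eps^{-1}(\cD)$ and vanish on $S_\eps$. A subsequence converges on compact sets to a nonzero $q\in\Psi_0$ that is nonnegative on $\R^d$ and vanishes on $S$. This is a contradiction. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

Let $l_0$ and $l_j$, $1\le j<d$, be the largest integers with $u^{2l_0}\in\Lambda$ and $u^{2l_j}v_j^2\in\Lambda$. All of them are at least two. Define
\[
\mathcal L\coloneqq\Big\{\beta_0(u)+\sum_{j=1}^{d-1}\beta_j(u)v_j\ \Big|\ \beta_j\text{ a polynomial of degree at most }l_j,\ 0\le j<d\Big\}.
\]

\emph{Step 1: reduction to interpolation.}
Let $q\in\Pi_\Lambda$ be nonzero and nonnegative. The vertices of the Newton polytope of a nonnegative polynomial have even coordinates~\cite{reznick}. A monomial in $\Lambda$ with even exponents has degree at most two in $v$, so the same is true of $q$.
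Thus $q=(1,v\T)M(u)(1,v\T)\T$, where $M$ is a symmetric polynomial matrix with $M(u)\succeq0$ for all real $u$.

Every such univariate matrix factors as $M=H\T H$, with $H$ a real rectangular polynomial matrix~\cite{clr}. Index the columns by $0,\dots,d-1$. Since $\deg M_{jj}\le2l_j+1$, column $j$ of $H$ has degree at most $l_j$. So $q$ is a sum of squares of elements of $\mathcal L$.
It therefore suffices to find a finite set of wells of one element of $\Pi_\Lambda$ on which no nonzero element of $\mathcal L$ vanishes.

\emph{Step 2: a rational function with many wells.}
Let $P(u)\coloneqq\prod_{i=1}^{l_0}(u+i)$. Choose pairwise disjoint sets $E_1,\dots,E_{d-1}\subset(0,\infty)$ with $|E_j|=l_j$, and let $E$ be their union. For $\tau\in E$, put $a_\tau\coloneqq2P(\tau)P'(\tau)>0$. For $\eta>0$, define
\[
h_j(u)\coloneqq\sum_{\tau\in E_j}a_\tau\Big(\frac{7\eta^2}{u-\tau}+\frac{3\eta^3}{(u-\tau)^2}\Big),\qquad h\coloneqq P^2+\sum_jh_j .
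\]
As $\eta\downarrow0$, the function $h$ has wells converging to $-1,\dots,-l_0$. Near $\tau\in E$,
\[
\frac{h(\tau+\eta z)-P(\tau)^2}{\eta}\ \longrightarrow\ a_\tau\Big(z+\frac7z+\frac3{z^2}\Big)
\]
in $C^2$ on compact subsets of $\{z\ne0\}$. The function in parentheses has first derivative $(z-3)(z+1)(z+2)/z^3$ and second derivative $14z^{-3}+18z^{-4}$. It has wells at $z=3$ and $z=-1$.
Hence $h$ has wells at $\tau+3\eta+o(\eta)$ and $\tau-\eta+o(\eta)$. Let $U$ be the set of these $l_0+2|E|$ wells.

\emph{Step 3: linear independence.}
We claim that, for small $\eta$, the functions
\begin{equation}\label{eq:family}
u^a\ \ (0\le a\le l_0),\qquad \frac{\eta}{u-\tau}\ \ (\tau\in E),\qquad \frac{h_j}{\eta}\ \ (1\le j<d)
\end{equation}
are linearly independent on $U$. Their evaluation matrix converges as $\eta\downarrow0$, so it is enough to show that the limit has trivial kernel.

Consider a kernel vector. Its entries form a polynomial $\beta$ of degree at most $l_0$ for the first group, coefficients $r_\tau$ for the second, and coefficients $b_j$ for the third. The wells near $-1,\dots,-l_0$ give $\beta=b_0P$ for some $b_0$. The two wells near $\tau\in E_j$ give
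\[
b_0P(\tau)+\frac{r_\tau}{z}+b_ja_\tau\Big(\frac7z+\frac3{z^2}\Big)=0,\qquad z\in\{3,-1\}.
\]
Multiply by $z$ and subtract the two equations. This gives $b_0P(\tau)+b_ja_\tau=0$, that is,
\[
b_0+2b_jP'(\tau)=0\qquad\text{for all }\tau\in E_j .
\]
Since $l_0\ge2$, the function $P'$ is strictly increasing on $(0,\infty)$. Since $|E_j|\ge2$, it follows that $b_j=b_0=0$, and then $r_\tau=0$. The claim is proved, and we fix such an $\eta$.

\emph{Step 4: lifting the wells.}
Let $\alpha_j(u)\coloneqq\prod_{\tau\in E_j}(u-\tau)$. The function $\alpha_j^2h_j$ is a polynomial of degree less than $2l_j$. Therefore
\[
V_\eps\coloneqq\sum_j(\alpha_jv_j-1)^2+\eps\Big(P^2+\sum_j\alpha_j^2h_jv_j^2\Big)\in\Pi_\Lambda .
\]
For $u$ near $U$ and small $\eps>0$, this function is strongly convex in $v$. Its minimum over $v$ is attained where $\alpha_jv_j=1/(1+\eps h_j)$, and it equals $\eps\big(P^2+\sum_jh_j/(1+\eps h_j)\big)$.
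After division by $\eps$, this minimum converges to $h$ in $C^2$ near $U$. Hence $V_\eps$ has a set $S_\eps$ of wells whose $u$-coordinates converge to the points of $U$.

The polynomials
\[
u^a\ \ (0\le a\le l_0),\qquad \frac{\eta\,\alpha_j(u)v_j}{u-\tau}\ \ (\tau\in E_j,\ 1\le j<d),\qquad\frac{1-\alpha_j(u)v_j}{\eps\eta}\ \ (1\le j<d)
\]
form a basis of $\mathcal L$. As $\eps\downarrow0$, their values on $S_\eps$ converge to the values of~\eqref{eq:family} on $U$. By Step~3, no nonzero element of $\mathcal L$ vanishes on $S_\eps$ for small $\eps$. By Step~1, $S_\eps$ is deceptive. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Write $\cT=\cT(V)$. If $\cT$ is empty, take $q=1$.

\emph{The case $d=1$.}
We use a zero count of the kind familiar from Chebyshev systems~\cite{karlin}. Let $\cT$ have $n$ interior points and $e$ endpoints. Call a point of $\cT$ regular if it is an interior simple zero of $V'$, or an endpoint where $V'\ne0$.
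Counting with multiplicity, each interior point of $\cT$ accounts for one zero of $V'$, and each nonregular point accounts for one more.

Between consecutive regular points, $V'$ passes from positive to negative. It has an odd number of zeros there, whereas an even number has been counted, so each such gap gives a further zero.
Thus $\kappa-1\ge n+|\cT|-1$, that is, $2n+e\le\kappa$. Let $q$ be the product of $(c-s)^2$ over the interior points $s\in\cT$ and of the distances to the endpoints in $\cT$, which are affine on $\cC$.

\emph{The case $d\ge2$, $\kappa\le3$.}
For $\kappa=1$ the set $\cT$ is empty. For $\kappa\in\{2,3\}$ the Hessian is affine, so $V$ is convex on the convex hull of $\cT$, as observed in~\cite{ahmadi}. Each point of $\cT$ minimizes $V$ on this hull, so $V$ is constant there. The hull therefore has empty interior and lies in a hyperplane. Let $q$ be the square of its equation.

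\emph{The case $(d,\kappa)=(2,4)$.}
It suffices to show that a nonzero polynomial of degree at most two vanishes on $\cT$, and to take its square.

First suppose that $\partial_1V$ and $\partial_2V$ have no nonconstant common factor, so that there are finitely many complex critical points. We adapt the count of extrema in~\cite{durfee} to degenerate points.
For $s\in\cT$, let $n_s$ be the intersection multiplicity of the two derivatives and $\iota_s$ the index of $\nabla V$. If $n_s=1$, then $\iota_s=1$. In general, $|\iota_s|\le\sqrt{n_s}$ for planar map germs of finite multiplicity~\cite{el}. Hence $\iota_s>-n_s$ in all cases.

Perturb $V$ slightly to a real quartic with nondegenerate complex critical points and squarefree leading form $h$. Let it have $n_+$ real extrema, $n_-$ real saddles, and $n_c$ conjugate pairs of nonreal critical points.
There are $n_s$ critical points near $s$, and they cannot all be real saddles because $\iota_s>-n_s$. Thus $|\cT|\le n_++n_c$. B\'ezout's theorem gives $n_++n_-+2n_c\le9$.

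The difference $n_+-n_-$ is the winding number of $\nabla h$ on the unit circle. In the polar frame, which turns once, $\nabla h$ has components $(4h,h')$, where the prime denotes the angular derivative. This curve crosses the axis $h=0$ only clockwise, so $n_+-n_-\le1$.
Adding the two inequalities gives $|\cT|\le5$, and any five points lie on a conic.

Now let $g$ be a common factor of $\partial_1V$ and $\partial_2V$ that is irreducible over $\mathbb C$. Then $V$ equals a constant $a$ on the complex curve $g=0$, and $g^2$ divides $V-a$. There are three possibilities.
\begin{itemize}
\item \emph{No nonzero scalar multiple of $g$ is real.} Then $g\bar g$ divides both derivatives, so $\deg g=1$. The polynomial $g$ has at most one real zero. The other real critical points are zeros of a nonzero affine function $\partial_jV/(g\bar g)$. Thus $\cT$ lies on two lines.
\item \emph{$g$ is real and linear.} In suitable affine coordinates, $V=a+c_2^2h$ with $\deg h\le2$. Then $c_2\,\partial_1h$ vanishes on $\cT$. If this polynomial is zero, $V$ depends only on $c_2$, and the count for $d=1$ puts $\cT$ on two lines.
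\item \emph{$g$ is real and quadratic.} After scaling, $V=a\pm g^2$. With the minus sign, $\nabla g=0$ on $\cT$, since $\nabla^2V=-2\nabla g\nabla g\T$ where $g=0$. With the plus sign, either $g$ vanishes on $\cT$, or some $s\in\cT$ has $g(s)\ne0$. In the latter case $\nabla g(s)=0$ and $g(s)\nabla^2g\succeq0$, so $g$ has no real zero and again $\nabla g=0$ on $\cT$. The set $\{\nabla g=0\}$ lies on a line. \hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

A polynomial of degree at most five that is nonnegative on $\R^d$ has degree at most four. For $d\ge3$, it is thus enough to treat $\kappa=4$.

We use two facts. First, sets close to a deceptive set are deceptive, by the compactness argument of Appendix~\ref{app:degen}.
Second, suppose that $V_0$ vanishes with its gradient along a smooth curve through $s$, with positive definite transverse Hessian. If the restriction of $Q$ to the curve has a well at $s$, then $V_0+\eps Q$ has a well converging to $s$ as $\eps\downarrow0$. Indeed, local minimization in the transverse variables leaves the function $\eps Q+O(\eps^2)$ on the curve, with the error measured in $C^2$.

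\emph{The case $(d,\kappa)=(2,5)$.}
Let $V_0=c_1(\norm c^2-1)^2$, which has a well at $s_0=(-1/\sqrt5,0)$. Choose distinct points $s_1,\dots,s_5$ on the unit circle with positive first coordinate, and let $Q=\prod_{j=1}^5(1-s_j\T c)$. Then $V_0+\eps Q$ has wells converging to $s_0,\dots,s_5$.
No conic contains these six points. Every nonnegative bivariate quartic is a sum of squares of quadratics~\cite{hilbert}, so the six points are deceptive.

\emph{The case $(d,\kappa)=(3,4)$.}
Let $V_0=c_1^2c_2^2+c_2^2c_3^2+c_3^2c_1^2-4c_1c_2c_3$. Up to an additive constant, this is a quartic of Choi and Lam~\cite{choilam}. It has wells at $(1,1,1)$ and at the three permutations of $(1,-1,-1)$. It vanishes with its gradient on the coordinate axes, with positive definite transverse Hessian at distance greater than two from the origin.
With $Q=\sum_j(c_j-3)^2(c_j-4)^2$, we obtain wells of $V_0+\eps Q$ converging to those four points and to the permutations of $(3,0,0)$ and $(4,0,0)$. We show that these ten points are deceptive.

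Suppose that a nonzero nonnegative quartic $q$ vanishes at them. Its gradient vanishes there too, and by averaging we may assume that $q$ is symmetric. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials and put $g\coloneqq\norm c^2-7e_1+12$.

On the first axis, $q=b_1(c_1-3)^2(c_1-4)^2$ for some $b_1$, so $q-b_1g^2$ vanishes on all three axes. Its derivative $\partial_2$, restricted to the first axis, has degree at most three and vanishes at $0,3,4$. It therefore equals $b_2\partial_2(ge_2)$ there for some $b_2$.
The remainder $q-b_1g^2-b_2ge_2$ vanishes with its gradient on the axes. It can contain only the monomials $c_1c_2c_3$, $c_1c_2c_3c_j$, and $c_i^2c_j^2$ with $i\ne j$. Hence
\[
q=b_1g^2+b_2ge_2+b_3e_2^2+b_4e_3+b_5e_1e_3 .
\]
The conditions $q=\partial_1q=0$ at $(1,1,1)$ and $q=\partial_1q=\partial_2q=0$ at $(1,-1,-1)$ read
\[
\begin{bmatrix}
36&-18&9&1&3\\
60&-27&12&1&4\\
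484&-22&1&1&-1\\
-220&-39&4&1&0\\
-396&9&0&-1&2
\end{bmatrix}b=0 .
\]
The last three rows give $b_4=220b_1+39b_2-4b_3$, $b_5=308b_1+15b_2-2b_3$, and $b_3=396b_1+2b_2$. The first two then become $784b_1+64b_2=0$ and $1512b_1+72b_2=0$. So $b=0$, a contradiction.

\emph{The case $d\ge4$, $\kappa=4$.}
For $I\subset\{1,\dots,d\}$, write $c^I=\prod_{j\in I}c_j$. Let $V_0=\sum_j(c_j^2-1)^2$ and $Q=\sum_{|I|=3}c^I$. The function $V_0+\eps Q$ has a well near each $s\in\{\pm1\}^d$.
Suppose that these wells are not deceptive along a sequence $\eps\downarrow0$. Take nonnegative quartics $q_\eps$ of unit norm that vanish at them, with $q_\eps\to q_0\ne0$.

Every quartic can be written as $q=q^\flat+\sum_j(c_j^2-1)r_j$, with $q^\flat$ multilinear and $\deg r_j\le2$. Since $q_0$ vanishes with its gradient on $\{\pm1\}^d$, its part $q^\flat$ is zero and its $r_j$ vanish on $\{\pm1\}^d$. Dividing once more gives
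\[
q_0=\sum_{i,j}M_{ij}(c_i^2-1)(c_j^2-1),\qquad M=M\T,
\]
so that $\partial_i\partial_jq_0(s)=8M_{ij}s_is_j$. Also, $\nabla^2V_0(s)$ is eight times the identity.

Polynomials of degree at most two are orthogonal to $s^I$ on $\{\pm1\}^d$ when $|I|=3$. The same decomposition therefore shows that every quartic $q$ satisfies
\[
\sum_{s\in\{\pm1\}^d}s^Is_i\,\partial_iq(s)=\mathbf 1_{\{i\in I\}}\sum_{s\in\{\pm1\}^d}s^Iq(s),\qquad|I|=3,\quad 1\le i\le d .
\]
Apply this to $q_\eps$, divide by $\eps$, and use~\eqref{eq:expand}. In the limit,
\[
0=\sum_ss^I\sum_jM_{ij}s_j\,\partial_jQ(s)=2^d\sum_{j\in I}M_{ij} .
\]
Thus any three entries in a row of $M$ sum to zero. For $d\ge4$ this forces $M=0$, contradicting $q_0\ne0$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{belta} C.~Belta and V.~Kumar, ``Abstraction and control for groups of robots,'' \emph{IEEE Trans. Robot.}, vol.~20, no.~5, pp.~865--875, 2004.

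\bibitem{yang} P.~Yang, R.~A. Freeman, and K.~M. Lynch, ``Multi-agent coordination by decentralized estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~11, pp.~2480--2496, 2008.

\bibitem{liu} C.~L. Liu, I.~L. Donato Ridgley, M.~L. Elwin, M.~Rubenstein, R.~A. Freeman, and K.~M. Lynch, ``Self-healing distributed swarm formation control using image moments,'' arXiv:2312.07523, 2023.

\bibitem{chen} J.~Chen and H.~Garcia de Marina, ``Distributed shaping of robot swarms through spatial moments of arbitrary order,'' arXiv:2611.19272, 2026.

\bibitem{source} R.~Brumali, G.~Carnevale, S.~Mart\'inez, and G.~Notarstefano, ``A distributed bilevel framework for the macroscopic optimization of multi-agent systems,'' arXiv:2604.11712, 2026.

\bibitem{journal} R.~Brumali, G.~Carnevale, S.~Mart\'inez, and G.~Notarstefano, ``Macroscopic optimization of multi-agent systems via bilevel strategies,'' arXiv:2612.29675, 2026.

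\bibitem{logarajah} T.~J. Logarajah, J.~Knoblauch, and L.~Sharrock, ``On the optimisation landscape of overparameterised weighted MMD,'' arXiv:2610.19861, 2026.

\bibitem{chizat} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real, ``Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies,'' arXiv:2603.01977, 2026.

\bibitem{rosenzweig} M.~Rosenzweig, D.~Slep\v{c}ev, and L.~Wang, ``Wasserstein gradient flows of maximum mean discrepancy with energy kernels,'' arXiv:2608.01182, 2026.

\bibitem{deboor} C.~de Boor and A.~Ron, ``On multivariate polynomial interpolation,'' \emph{Constr. Approx.}, vol.~6, pp.~287--302, 1990.

\bibitem{eisenbud} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{mairhuber} J.~C. Mairhuber, ``On Haar's theorem concerning Chebychev approximation problems having unique solutions,'' \emph{Proc. Amer. Math. Soc.}, vol.~7, pp.~609--615, 1956.

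\bibitem{kuiper} N.~H. Kuiper, ``Minimal total absolute curvature for immersions,'' \emph{Invent. Math.}, vol.~10, pp.~209--238, 1970.

\bibitem{blekherman} G.~Blekherman, R.~Sinn, M.~Velasco, and S.~Zhang, ``Spurious local minima in nonconvex sum-of-squares optimization,'' arXiv:2411.02208, 2024.

\bibitem{wainwright} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, pp.~1--305, 2008.

\bibitem{seymour} P.~D. Seymour and T.~Zaslavsky, ``Averaging sets: A generalization of mean values and spherical designs,'' \emph{Adv. Math.}, vol.~52, pp.~213--240, 1984.

\bibitem{hilbert} D.~Hilbert, ``\"Uber die Darstellung definiter Formen als Summe von Formenquadraten,'' \emph{Math. Ann.}, vol.~32, pp.~342--350, 1888.

\bibitem{brudnyi} Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, pp.~345--356, 1973.

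\bibitem{reznick} B.~Reznick, ``Extremal PSD forms with few terms,'' \emph{Duke Math. J.}, vol.~45, pp.~363--374, 1978.

\bibitem{clr} M.-D. Choi, T.-Y. Lam, and B.~Reznick, ``Real zeros of positive semidefinite forms. I,'' \emph{Math. Z.}, vol.~171, pp.~1--26, 1980.

\bibitem{karlin} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{ahmadi} A.~A. Ahmadi and J.~Zhang, ``Complexity aspects of local minima and related notions,'' \emph{Adv. Math.}, vol.~397, 108119, 2022.

\bibitem{durfee} A.~Durfee, N.~Kronenfeld, H.~Munson, J.~Roy, and I.~Westby, ``Counting critical points of real polynomials in two variables,'' \emph{Amer. Math. Monthly}, vol.~100, pp.~255--271, 1993.

\bibitem{el} D.~Eisenbud and H.~I. Levine, ``An algebraic formula for the degree of a $C^\infty$ map germ,'' with an appendix by B.~Teissier, \emph{Ann. of Math.}, vol.~106, pp.~19--44, 1977.

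\bibitem{choilam} M.-D. Choi and T.-Y. Lam, ``Extremal positive semidefinite forms,'' \emph{Math. Ann.}, vol.~231, pp.~1--18, 1977.

\end{thebibliography}

\end{document}
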